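\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\ip#1#2{\left\langle #1, #2 \right\rangle}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}

\title{\LARGE \bf
Solving the generalized Markov and covariance
interpolation problem using spectral factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Markov and covariance interpolation problem asks for a
scalar transfer function, and the largest input variance, that
reproduce a positive definite state covariance and a nonzero
state-Markov vector of an input-to-state filter. Enqvist expressed the
solution as a quotient determined by a generalized eigenvector. We
derive this formula from Pythagoras' theorem and the Fej\'er--Riesz
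factorization, without duality, realization theory or commutant
lifting. The original statement needs one correction: an optimizer
exists if and only if the eigenvector can be chosen so that the
denominator has no zero on the unit circle. This holds for almost all
complex data. The optimizer is then given by the formula, and it is
unique whatever the multiplicity of the eigenvalue.
\end{abstract}

\section{INTRODUCTION}

Filters with prescribed Markov parameters and covariances go back to
Mullis and Roberts \cite{MR} and Inouye \cite{Inouye}. Under the name
q-Markov COVER they have been parameterized by state-space methods
\cite{AS}, and related tangential problems have been solved with
reproducing kernels \cite{ABL}. Enqvist let the input variance be a
variable in \cite{E06}, and in \cite{E11} he allowed interpolation
points anywhere in the disc. The main result there,
\cite[Theorem~9]{E11}, says that the maximal variance is a generalized
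eigenvalue and that an eigenvector gives the optimal filter as a
quotient. It is obtained by dualizing twice. That derivation produces
the candidate, but does not verify that it is stable or has the
prescribed covariance. A quotient formula of the same kind was
established for the restricted Nehari problem by Frazho, ter Horst and
Kaashoek \cite[Props.~2.1 and~2.3]{FHK}. Their existence proof rests on
the relaxed commutant lifting theorem \cite{FFK} and gives a norm
bound, which corresponds here to an inequality between covariances.

We give a direct proof. A small term is added to the squared modulus of
the denominator, and the sum is factored. The resulting estimate,
(\ref{key}) below, yields stability, the Markov condition and the
covariance inequality at once. Subtracting the small term instead turns
the inequality into an equality. No separate stability argument is
needed, and multiple eigenvalues need no special treatment.

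The subtraction requires a denominator without zeros on the circle.
This condition is missing from \cite[Theorem~9]{E11}, and
Section~\ref{sec:ex} shows that the theorem is false without it. In
Section~\ref{sec:exc} we show that no optimizer exists when the
condition fails. Hence the proof, which is complete in
Sections~\ref{sec:pro} and~\ref{sec:opt}, covers every case in which
the problem has a solution.

\section{Problem formulation}\label{sec:pro}

We recall the data of \cite{E11}, and then express the Markov condition
as an orthogonal projection.

\subsection{The Markov and covariance data}

Let $\cH_2$ be the Hardy space of the unit disc, with norm $\|\cdot\|$.
For scalar or column-valued functions write
\[ \ip{F_1}{F_2}=\frac{1}{2\pi}\int_{-\pi}^{\pi}
   F_1(e^{i\theta})F_2(e^{i\theta})^*\,d\theta . \]
A rational function is called \emph{stable} if it has no poles in the
closed disc, or equivalently if it belongs to $\cH_2$.

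Fix a reachable pair $A\in\mathbb{C}^{n\times n}$,
$B\in\mathbb{C}^{n\times1}$, where $A$ has spectral radius less than
one, and put
\[ G(z)=(I-zA)^{-1}B,\qquad \cG=\ip{G}{G}. \]
Throughout, the data are a nonzero vector
$H\in\mathbb{C}^{n\times1}$ and a positive definite state covariance
\begin{equation}\label{Sigma}
 \Sigma=\int_{-\pi}^{\pi}G(e^{i\theta})G(e^{i\theta})^*\,d\mu(\theta).
\end{equation}
Here $\mu$ may be any finite real measure; its positivity is never
used. A function $V\in\cH_2$ with $\ip{G}{V}=H$ is called an
\emph{interpolant}.

Since $G=B+zAG$, every $V$ with entries in $\cH_2$ satisfies
\begin{equation}\label{shift}
 \ip{G}{zV}=A\ip{G}{V}.
\end{equation}

\begin{remark}
In \cite{E11} the structure of $\Sigma$ is stated as
$\Sigma=\frac12(\cM\cG+\cG\cM^*)$, where $\cM$ commutes with $A$. As
$A$ is cyclic, $\cM$ is a polynomial $\sum_k m_kA^k$. By (\ref{shift})
we have $A^k\cG=\ip{G}{z^kG}$, so (\ref{Sigma}) holds with
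$d\mu=\mathrm{Re}(\sum_k m_ke^{-ik\theta})\,d\theta/2\pi$.
\end{remark}

\subsection{Input-to-state filters and projections}

Let $d(z)=\det(I-zA)$, which has no zeros in the closed disc. The $n$
entries of $dG$ are polynomials of degree less than $n$, and they are
linearly independent by reachability. Hence $\cG\succ0$ and
\[ \cK:=\{xG : x\in\mathbb{C}^{1\times n}\}=\{p/d:\deg p<n\}. \]
The orthogonal projection of $\cH_2$ onto $\cK$ is
$Pu=\ip{u}{G}\cG^{-1}G$. The interpolants form the affine space
$h+\cK^\perp$, where $h=H^*\cG^{-1}G$ and $\cK^\perp=\cH_2\ominus\cK$.
For $f\in\cK$ define
\[ Tf=P(hf),\qquad Q(f)=\int_{-\pi}^{\pi}|f|^2\,d\mu . \]

\begin{lemma}\label{lem:proj}
If $V$ is an interpolant and $f\in\cK$, then $P(fV)=Tf$, and therefore
\begin{equation}\label{pyth}
 \|fV\|^2=\|Tf\|^2+\|fV-Tf\|^2 .
\end{equation}
If $c\in\cK$ has no zeros in the closed disc, then $(Tc)/c$ is an
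interpolant.
\end{lemma}

\begin{proof}
By (\ref{shift}), the closed subspace $\cK^\perp$ is invariant under
multiplication by $z$. It is then invariant under multiplication by
stable functions, which are uniform limits of polynomials. Thus it
contains $f(V-h)$, and also $(Tc-hc)/c=(Tc)/c-h$.
\end{proof}

The Fej\'er--Riesz theorem \cite{GS} states that a trigonometric
polynomial of degree less than $n$ that is strictly positive on the
circle equals $|p|^2$ there, for a polynomial $p$ of degree less than
$n$ without zeros in the closed disc.

\begin{lemma}\label{lem:fac}
Let $f,g\in\cK$ and $t\in\mathbb{R}$. If $|f|^2+t|g|^2$ is strictly
positive on the circle, then it equals $|c|^2$ there, for some
$c\in\cK$ without zeros in the closed disc.
\end{lemma}

\begin{proof}
Factor $|df|^2+t|dg|^2=|p|^2$ and take $c=p/d$.
\end{proof}

\section{The optimization problem}\label{sec:opt}

The problem posed in \cite{E11} is
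\[ (\mathfrak S)\quad\left[\begin{array}{cl}
 \displaystyle\max_{V\in\cH_2,\ \Lambda>0} & \Lambda,\\[2ex]
 \mbox{s.t.} & \Lambda\ip{GV}{GV}=\Sigma,\\
             & \ip{G}{V}=H .
 \end{array}\right] \]
The first constraint says that $\Lambda\|fV\|^2=Q(f)$ for all
$f\in\cK$.

As in \cite{E11}, let $\cH=\ip{G}{hG}$. Writing $hG=hB+zAhG$ and using
(\ref{shift}) gives the Stein equation $\cH=A\cH A^*+HB^*$, so
$\cH\neq0$. For $f=xG$ the definitions read
\begin{gather*}
 Tf=x\cH^*\cG^{-1}G,\\
 \|Tf\|^2=x\cH^*\cG^{-1}\cH x^*,\qquad Q(f)=x\Sigma x^* .
\end{gather*}
Let $\Lambda_0>0$ be the smallest generalized eigenvalue of
$(\Sigma,\cH^*\cG^{-1}\cH)$. By Rayleigh's principle,
\begin{equation}\label{ray}
 \Lambda_0\|Tf\|^2\le Q(f),\qquad f\in\cK .
\end{equation}
A nonzero function giving equality is called \emph{extremal}. The
extremal functions are the functions $a=\xi G$ with
\begin{equation}\label{eig}
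 (\Sigma-\Lambda_0\cH^*\cG^{-1}\cH)\,\xi^*=0,\qquad \xi\ne0 .
\end{equation}
Fix any one of them. Then $\Lambda_0\|Ta\|^2=Q(a)>0$, and the candidate
of \cite{E11} is
\begin{equation}\label{W}
 W=\frac{Ta}{a}=\frac{\sigma G}{\xi G},\qquad
 \sigma^*=\cG^{-1}\cH\xi^* .
\end{equation}

The upper bound is the maximizing vector argument of Sarason
\cite{Sarason} and Adamjan, Arov and Krein \cite{AAK}.

\begin{lemma}\label{lem:bound}
Let $V$ be an interpolant, $\Lambda>0$ and
$\Lambda\ip{GV}{GV}\preceq\Sigma$. Then $\Lambda\le\Lambda_0$, and
$\Lambda=\Lambda_0$ implies $V=W$.
\end{lemma}

\begin{proof}
Both claims follow from (\ref{pyth}), which gives
\[ \Lambda\left(\|Ta\|^2+\|aV-Ta\|^2\right)\le Q(a)
   =\Lambda_0\|Ta\|^2 . \]
\end{proof}

Since $a$ may vanish in the closed disc, Lemma~\ref{lem:proj} does not
apply to $W$ directly. We apply it to a spectral factor of a
perturbation of $|a|^2$.

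\begin{lemma}\label{lem:key}
The function $W$ is a stable interpolant, and
$\Lambda_0\ip{GW}{GW}\preceq\Sigma$.
\end{lemma}

\begin{proof}
Let $g\in\cK$ have no zeros on the circle. For $t>0$ factor
$|a|^2+t|g|^2=|c|^2$ by Lemma~\ref{lem:fac}. Then $V_t=(Tc)/c$ is an
interpolant by Lemma~\ref{lem:proj}, and (\ref{ray}) gives
\begin{align*}
 \Lambda_0\left(\|aV_t\|^2+t\|gV_t\|^2\right)
  &=\Lambda_0\|Tc\|^2\\
  &\le Q(c)=Q(a)+tQ(g).
\end{align*}
Subtract $\Lambda_0\|Ta\|^2=Q(a)$ and use (\ref{pyth}):
\begin{equation}\label{key}
 \|aV_t-Ta\|^2+t\|gV_t\|^2\le t\,Q(g)/\Lambda_0 .
\end{equation}
As $|g|$ is bounded below on the circle, the $V_t$ are bounded in
$\cH_2$. Along some sequence $t\to0$ they therefore converge weakly to
an interpolant $V$. By (\ref{key}), $aV=Ta$ and
$\Lambda_0\|gV\|^2\le Q(g)$. Thus $W=V$ is a rational interpolant,
hence stable, and $\Lambda_0\|gW\|^2\le Q(g)$. This inequality extends
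to all $g\in\cK$, because the functions without zeros on the circle are
dense in $\cK$.
\end{proof}

\begin{lemma}\label{lem:eq}
If $a$ has no zeros on the circle, then $\Lambda_0\ip{GW}{GW}=\Sigma$.
\end{lemma}

\begin{proof}
Put $E(f)=Q(f)-\Lambda_0\|fW\|^2$. This is linear in $|f|^2$, it is
nonnegative on $\cK$ by Lemma~\ref{lem:key}, and $E(a)=0$. Given
$g\in\cK$, take $t>0$ small and factor $|a|^2-t|g|^2=|c|^2$ by
Lemma~\ref{lem:fac}. Then $0\le E(c)=-tE(g)$, so $E(g)=0$.
\end{proof}

\begin{theorem}\label{th:main}
Let $\Sigma\succ0$ have the form (\ref{Sigma}), let $H\neq0$, and let
$\Lambda_0$ be the smallest generalized eigenvalue of
$(\Sigma,\cH^*\cG^{-1}\cH)$. All solutions $\xi$ of (\ref{eig}) give
the same function $W=\sigma G/\xi G$ in (\ref{W}). It is stable, and
\[ \ip{G}{W}=H,\qquad \Lambda_0\ip{GW}{GW}\preceq\Sigma . \]
Suppose in addition that
\begin{itemize}
\item[(C)] for some solution $\xi$ of (\ref{eig}), the function $\xi G$
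has no zero on the unit circle.
\end{itemize}
Then $(W,\Lambda_0)$ is the unique optimizer of $(\mathfrak S)$,
whatever the multiplicity of $\Lambda_0$.
\end{theorem}

\begin{proof}
The properties of $W$ are Lemma~\ref{lem:key}. If $a'$ is another
extremal function, Lemma~\ref{lem:bound} for $a'$, applied to the pair
$(W,\Lambda_0)$, gives $W=(Ta')/a'$. Under (C) we may therefore choose
$a$ without zeros on the circle. The pair $(W,\Lambda_0)$ is then
feasible by Lemma~\ref{lem:eq}, and it is the only optimizer by
Lemma~\ref{lem:bound}.
\end{proof}

\begin{remark}
By (\ref{pyth}), $V_t$ minimizes $\|cV\|$ over all interpolants $V$.
Such weighted least squares interpolants were used by Karlsson and
Lindquist \cite{KL} for interpolation with a degree bound. Varying the
weight to obtain the covariance of the minimizer is an instance of the
familiar envelope argument of optimization theory.
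\end{remark}

\section{A Pisarenko example}\label{sec:ex}

The choice $H=B$ is identified in \cite{E11} with Pisarenko's method.
For this choice the constant $1$ is an interpolant, so $T$ is the
identity by Lemma~\ref{lem:proj}, and $W=1$. This function meets the
covariance constraint only if $\Sigma$ is a multiple of $\cG$.

For instance, let
\[ A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad
   H=B=\begin{bmatrix}1\\0\end{bmatrix},\quad
   \Sigma=\begin{bmatrix}2&1\\1&2\end{bmatrix}. \]
Then $G=[1\ \ z]^T$ and $\cH=\cG=I$, and $\Sigma$ is the state
covariance of the spectral density $|1+z|^2$. The eigenvalue
$\Lambda_0=1$ is simple, and $\xi G=\sigma G=1-z$. All hypotheses of
\cite[Theorem~9]{E11} hold, but $W=1$ is not feasible for any
$\Lambda$. So (C) cannot be omitted, even for a simple eigenvalue.

\section{The exceptional data}\label{sec:exc}

This section shows that (C) is exactly the right condition. It is not
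needed for Theorem~\ref{th:main}.

We use two classical facts about the $n\times n$ Toeplitz moment matrix
of a real measure on the circle \cite{GS,SM}. If it is positive
definite, it is also the moment matrix of an autoregressive density
$1/|r|^2$, where $r$ is a polynomial without zeros in the closed disc.
If it is positive semidefinite and singular, it is the moment matrix of
finitely many positive point masses (Carath\'eodory).

The vector $dG$ is an invertible matrix times
$[1\ z\ \cdots\ z^{n-1}]^T$. Hence a fixed congruence takes the matrix
(\ref{Sigma}) to the Toeplitz moment matrix of the measure
$|d|^{-2}\mu$. Thus the matrices of the form (\ref{Sigma}) make up a
real vector space of dimension $2n-1$. Each positive definite one
equals $\ip{GU}{GU}$ for a stable $U=d/r$. Each singular positive
semidefinite one equals
\begin{equation}\label{atoms}
 \sum_{j=1}^k \rho_j\,G(\alpha_j)G(\alpha_j)^*,\qquad \rho_j>0,
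\end{equation}
with distinct points $\alpha_j$ on the circle.

\begin{theorem}\label{th:sharp}
Let $\Sigma\succ0$ have the form (\ref{Sigma}), and let $H\neq0$.
\begin{itemize}
\item[(i)] The supremum in $(\mathfrak S)$ is $\Lambda_0$.
\item[(ii)] It is attained if and only if (C) holds.
\item[(iii)] For fixed $(A,B)$, the data violating (C) have Lebesgue
measure zero in the space of complex data $(\Sigma,H)$, which has real
dimension $4n-1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $0<\Lambda<\Lambda_0$. The matrix $\Sigma/\Lambda-\ip{GW}{GW}$
has the form (\ref{Sigma}) and is positive definite by
Lemma~\ref{lem:key}, so it equals $\ip{GU}{GU}$ with $U$ stable. Choose
a finite Blaschke product $\psi$ such that
$\psi(z)\overline{F(1/\bar z)}$ is stable and vanishes at the origin
for every entry $F$ of $G$ and of $GW$. These entries are then
orthogonal to $\psi\cH_2$. Hence $V=W+\psi U$ is an interpolant, and
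\[ \ip{GV}{GV}=\ip{GW}{GW}+\ip{GU}{GU}=\Sigma/\Lambda . \]
So $(V,\Lambda)$ is feasible, and Lemma~\ref{lem:bound} gives (i).

(ii) Sufficiency is Theorem~\ref{th:main}. Conversely, by (i) and
Lemma~\ref{lem:bound} an optimizer must be $(W,\Lambda_0)$, so
$Q(f)=\Lambda_0\|fW\|^2$ on $\cK$. By Lemma~\ref{lem:proj}, every
nonzero $f\in\cK$ with $fW\in\cK$ is then extremal. Suppose that
$a(\alpha)=0$ with $|\alpha|=1$. Since $W$ is stable, $Ta=aW$ also
vanishes at $\alpha$. Thus $f=a/(z-\alpha)$ and $fW$ both lie in $\cK$,
and $f$ is extremal. Removing the zeros on the circle one at a time
gives (C).

(iii) If (C) fails, then $\Sigma-\Lambda_0\ip{GW}{GW}$ is nonzero by
(i) and (ii). It is positive semidefinite and its quadratic form
vanishes at $\xi$. So it equals (\ref{atoms}), with $a(\alpha_j)=0$ for
all $j$ and hence $1\le k\le n-1$. These $k$ zeros cancel in the stable
function $W=(Ta)/a$. Therefore $W=p/q$, where $p$ and $q$ have degree
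less than $n-k$, $q(0)=1$, and $q$ has no zeros in the closed disc. The
pair $(\Sigma,H)$ is a smooth function of $p$, $q$, $\Lambda_0$ and the
$(\alpha_j,\rho_j)$, that is, of
\[ 2(n-k)+2(n-k-1)+1+2k=4n-1-2k \]
real parameters. For each $k\ge1$ the image of this map has measure
zero.
\end{proof}

\section{Conclusions}

For a positive definite state covariance and a nonzero state-Markov
vector, the formula of \cite{E11} gives the unique optimizer of
$(\mathfrak S)$ whenever there is one, and this happens exactly under
(C). The proof of the formula consists of factoring $|a|^2\pm t|g|^2$
and applying Pythagoras' theorem. When (C) fails, the formula still
gives a stable filter with the correct Markov data, and the missing
covariance comes from spectral lines at zeros cancelled on the circle.
The argument divides by scalar functions, and the multivariable problem
has not been treated.

\begin{thebibliography}{99}

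\bibitem{AAK}
V.~M. Adamjan, D.~Z. Arov and M.~G. Krein, ``Infinite Hankel matrices
and generalized Carath\'eodory--Fej\'er and Riesz problems,''
\emph{Funct. Anal. Appl.}, vol.~2, pp.~1--18, 1968.

\bibitem{ABL}
D.~Alpay, V.~Bolotnikov and Ph.~Loubaton, ``On tangential $H_2$
interpolation with second order norm constraints,'' \emph{Integral
Equations Operator Theory}, vol.~24, pp.~156--178, 1996.

\bibitem{AS}
B.~D.~O. Anderson and R.~E. Skelton, ``The generation of all q-Markov
covers,'' \emph{IEEE Trans. Circuits Syst.}, vol.~35, pp.~375--384,
1988.

\bibitem{E06}
P.~Enqvist, ``On the simultaneous realization problem:
Markov-parameter and covariance interpolation,'' \emph{Signal
Processing}, vol.~86, pp.~3043--3054, 2006.

\bibitem{E11}
P.~Enqvist, ``Generalizing the Markov and covariance interpolation
problem using input-to-state filters,'' arXiv:1104.1389, 2011.

\bibitem{FFK}
C.~Foias, A.~E. Frazho and M.~A. Kaashoek, ``Relaxation of metric
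constrained interpolation and a new lifting theorem,'' \emph{Integral
Equations Operator Theory}, vol.~42, pp.~253--310, 2002.

\bibitem{FHK}
A.~E. Frazho, S.~ter Horst and M.~A. Kaashoek, ``Optimal solutions to
matrix-valued Nehari problems and related limit theorems,''
arXiv:1104.5358, 2011.

\bibitem{GS}
U.~Grenander and G.~Szeg\H{o}, \emph{Toeplitz Forms and Their
Applications}. University of California Press, 1958.

\bibitem{Inouye}
Y.~Inouye, ``Approximation of multivariable linear systems with impulse
response and autocorrelation sequences,'' \emph{Automatica}, vol.~19,
pp.~265--277, 1983.

\bibitem{KL}
J.~Karlsson and A.~Lindquist, ``Stability-preserving rational
approximation subject to interpolation constraints,'' \emph{IEEE Trans.
Automat. Control}, vol.~53, no.~7, 2008.

\bibitem{MR}
C.~T. Mullis and R.~A. Roberts, ``The use of second-order information
in the approximation of discrete-time linear systems,'' \emph{IEEE
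Trans. Acoust., Speech, Signal Process.}, vol.~24, pp.~226--238, 1976.

\bibitem{Sarason}
D.~Sarason, ``Generalized interpolation in $H^\infty$,'' \emph{Trans.
Amer. Math. Soc.}, vol.~127, pp.~179--203, 1967.

\bibitem{SM}
P.~Stoica and R.~Moses, \emph{Spectral Analysis of Signals}. Prentice
Hall, 2005.

\end{thebibliography}

\end{document}
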